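\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{Def}{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\bW}{\overline{W}}
\newcommand{\bfW}{\overline{\mathbf{W}}}
\newcommand{\Pmin}{P_{\rm min}}
\newcommand{\Pmax}{P_{\rm max}}
\newcommand{\gmax}{g_{\rm max}}
\newcommand{\Rmax}{R_{\rm max}}
\newcommand{\Iavg}{I_{\rm avg}}
\newcommand{\DOAC}{\emph{DOAC}}
\newcommand{\SU}[1]{{\rm SU}_{#1}}

\begin{document}
\title{A Short Proof of Light-Traffic Delay Optimality for Scheduling-and-Power-Control in Cognitive Radio Uplinks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cognitive radio uplink with average delay and interference constraints is revisited. Ewaisha and Tepedelenlio\u{g}lu showed that, in light traffic, their {\DOAC} policy with parameter $V$ comes within $C/V$ of the least sum delay among frame-based policies, and that its virtual queues are mean rate stable. A shorter proof is given under their assumptions: the problem is feasible, the buffers are stable at minimum power, and light traffic is idealized so that the per-frame minimization is exact. The Lyapunov function is centered at the policy's own thresholds, and both conclusions are read off one inequality. No penalty term and no averages of auxiliary variables are needed. The idealization is then justified. If the total arrival rate $\Lambda$ tends to zero with fixed proportions and a fixed feasibility margin, the same proof applies without it, at an extra cost of $O(\sqrt{\Lambda})$.
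\end{abstract}

\section{Introduction}
Secondary users (SUs) of a cognitive radio network may share the channel of a primary user (PU) only if they limit the interference they cause. Lower power protects the PU but slows the SUs' packets, which matters for real-time traffic. Ewaisha and Tepedelenlio\u{g}lu \cite{ET,ETlong} handle this tradeoff with the {\DOAC} policy, which updates priorities and powers once per busy period. Their main result \cite[Theorem 1]{ET} is that, in light traffic, this policy is asymptotically delay optimal and stabilizes its virtual queues.

Their proof adapts that of Li and Neely \cite[Theorem 2]{LN}, an instance of the drift-plus-penalty method for renewal systems \cite{Nren}. It reaches the delays indirectly. A penalty on auxiliary variables is added to the drift, and the result is compared with an optimal policy, which in \cite{LN} is a stationary randomized one. This bounds the averages of the auxiliary variables and gives stability. A separate lemma then uses stability to pass from those averages to the delays. The streamlined analysis in \cite{Nsimple} also uses a penalty term, and the recent work \cite{N26} again places one on auxiliary variables.

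The tools that let us avoid this detour are known. Tracking the squared distance to a fixed point is the standard analysis of projected gradient methods \cite{Zink}, and it is applied to dual variables in online allocation (see, e.g., \cite{CSCM}). Huang and Neely center a Lyapunov function at an optimal Lagrange multiplier to locate the backlog \cite{HN1}, and shift one to design a new policy \cite{HN2}. Time averages are viewed as convex combinations in \cite{Nsimple}. Schedules that are optimal only up to a factor are studied by Lin and Shroff \cite{LS}.

The contributions here are: i) the observation that centering at the thresholds of the {\DOAC} policy eliminates the auxiliary variables within each frame, so that the drift bounds the delays directly (Theorem \ref{Main}); and ii) a justification of the light-traffic step, which \cite{ET} asserts without proof, when the arrival rates vanish in fixed proportions and the constraints keep a fixed margin (Theorem \ref{Light}). The second part needs neither the validity of the priority-queue delay formula nor the optimality of the dynamic program in \cite{ET}. We also prove the moment bound omitted there. No result of the works above is used.

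Section \ref{Model} sets up the model, Section \ref{Proof} contains the policy and the proofs, and Section \ref{Conclusion} concludes.

\section{System Model and Problem Statement}
\label{Model}
The model is that of \cite{ET}. There are $N$ SUs, time is slotted, and at most one SU transmits per slot.

\subsection{Channel and Interference Model}
In slot $t$, $\SU{i}$ has gain $\gamma_i^{(t)}$ to the base station and gain $g_i^{(t)}\le\gmax$, of mean $\bar g_i$, to the PU. All gains are bounded, independent, and identically distributed over time. At power $P\in[\Pmin,\Pmax]$, $\SU{i}$ sends up to $R_i(P)=\log(1+P\gamma_i^{(t)})\le\Rmax$ bits of one packet and causes interference $Pg_i^{(t)}$.

\subsection{Queuing Model}
Packets of $L$ bits reach $\SU{i}$ at the starts of slots, in an independent Bernoulli stream of rate $\lambda_i>0$. Each buffer is served in order of arrival, and interrupted service is resumed. The delay of a packet counts the slots from its arrival to its completion, inclusive.

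Let $s_i(P)\ge1$ be the number of slots of service that a packet of $\SU{i}$ needs at power $P$. Put $m_i(P)=\E[s_i(P)]$, written $1/\mu_i(P)$ in \cite{ET}, and $\rho_i(P)=\lambda_im_i(P)$. As in \cite{ET,LN}, the minimum power keeps the buffers stable:
\begin{equation}
\rho\triangleq\textstyle\sum_{i=1}^N\rho_i(\Pmin)<1.
\label{Load}
\end{equation}

\subsection{Frame-Based Policy}
The system starts empty, and a frame ends whenever a departure empties it. Frame $k$ has $T_k$ slots: a geometric number of idle slots followed by $B_k$ busy ones. At its start, a policy picks an \emph{action} $a_k$, consisting of a preemptive priority list and one power per SU. The choice may be random and may depend on the past. Given the past and $a_k=a$, the law of the frame depends only on $a$. We write $\E_a$ for expectation under this law and drop the index $k$.

The choice of transmitter never depends on the current gains. We may therefore let each packet arrive with its own i.i.d.\ sequence of gains, used one per slot of service.

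\begin{lma}
\label{Moments}
Under \eqref{Load}, there is $b<\infty$ with $\E_a[B^4]\le b$ for all $a$. The same $b$ works for all smaller arrival rates.
\end{lma}
\begin{proof}
Service times are longest at $\Pmin$. There, $s_i=s_i(\Pmin)$ has a geometric tail, since $\Pr(s_i>n)\le e^L(\E[e^{-R_i(\Pmin)}])^n$ and $R_i(\Pmin)$ is not almost surely zero, by \eqref{Load}. Number the slots from the first arrival of the frame, and let $\xi_t$ be the total service time, at $\Pmin$, of the packets arriving in slot $t$. The $\xi_t$ are independent, $\xi_1$ is stochastically at most $s_1+\dots+s_N$, and $\xi_2,\xi_3,\dots$ are i.i.d.\ with mean $\rho<1$. For small $\theta>0$ we thus have $q\triangleq\E[e^{\theta(\xi_2-1)}]<1$ and
\[
\Pr(B>n)\le\Pr\Big(\sum_{t=1}^n\xi_t>n\Big)\le q^{n-1}\prod_{i=1}^N\E[e^{\theta s_i}],
\]
with a finite product. Lowering the arrival rates lowers $q$.
\end{proof}

Let $A_i(k)\le B_k$ be the number of $\SU{i}$'s packets in frame $k$, and $D_i(k)\le B_k^2$ their total delay. We treat the PU as user $0$: put $\lambda_0=1$ and $A_0(k)=T_k$, and let $D_0(k)\le\Pmax\gmax B_k$ be the total interference in the frame. By Lemma \ref{Moments}, all these variables have second moments bounded uniformly in $a$.

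Wald's identity states that $\E[\sum_{t\le T}Z_t]=\E[T]\E[Z_1]$ for i.i.d.\ $Z_t\ge0$, if each $Z_t$ is independent of the event $\{T\ge t\}$. With $\tau(a)\triangleq\E_a[T]$, it gives the first equality in
\begin{equation}
\E_a[A_i]=\lambda_i\tau(a),\qquad \E_a[D_i]=\lambda_i\tau(a)\,w_i(a),
\label{Wald}
\end{equation}
for $0\le i\le N$. The second equality defines $w_i(a)$. It is the mean delay of $\SU{i}$ under $a$ or, for $i=0$, the mean interference per slot.

\subsection{Problem Statement}
Put $t_K=\E[\sum_{k<K}\tau(a_k)]$, so that $K\le t_K\le K\sup_a\tau(a)$. By \eqref{Wald}, the averages of any policy over $K$ frames are
\begin{equation}
\bW_i(K)\triangleq\frac{\E\sum_{k<K}D_i(k)}{\E\sum_{k<K}A_i(k)}
=\frac{\E\sum_{k<K}\tau(a_k)w_i(a_k)}{t_K}.
\label{Avg}
\end{equation}
Let $\bW_i$ be the limit as $K\to\infty$. Given delay bounds $d_1,\dots,d_N$ and the interference bound $d_0=\Iavg$, the problem over frame-based policies is\footnote{In \cite{ET} the interference is averaged along the sample path. No competing policy is lost by using \eqref{Avg}. If the sample-path limit is at most $x$, then $e_K=(\sum_{k<K}D_0(k)/\sum_{k<K}T_k-x)^+$ is bounded and tends to $0$. By Cauchy--Schwarz, $\E[e_K\sum_{k<K}T_k]=o(K)$, so $\bW_0\le x$.}
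\begin{equation}
\begin{array}{ll}
\text{minimize}&\sum_{i=1}^N\bW_i\\[2pt]
\text{subject to}&\bW_i\le d_i,\quad 0\le i\le N.
\end{array}
\label{Prob}
\end{equation}
Write $\bfW^*=(\bW_0^*,\dots,\bW_N^*)$ for the averages of an optimal policy.\footnote{Like \cite{ET}, our notation presumes that the limits and the optimum exist. The proofs need neither. They bound $\limsup_K\sum_{i\ge1}\bW_i(K)$, and $\bfW^*$ may be any limit point of any policy's averages that meets the constraints.} The problem has \emph{margin} $\delta\in(0,\frac12]$ if some policy achieves $\bW_i\le(1-\delta)d_i$ for $0\le i\le N$. It is strictly feasible exactly when it has some margin.

\section{Proposed Proof}
\label{Proof}
The virtual queues of \cite{ET} start at zero and follow
\begin{equation}
Y_i(k+1)=\big(Y_i(k)+D_i(k)-r_i(k)A_i(k)\big)^+
\label{Queue}
\end{equation}
for $0\le i\le N$, with the $r_i(k)$ set by the policy. Here $Y_0$ is the interference queue, called $X$ in \cite{ET}.

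\begin{Def}
The queue $Y_i$ is mean rate stable when $\E[Y_i(K)]=o(K)$.
\end{Def}

\subsection{The {\DOAC} Policy}
Given $V>0$, the policy does two things in frame $k$.
\begin{enumerate}
\item It sets $r_0(k)=d_0$. For $i\ge1$, it sets $r_i(k)=d_i$ if $Y_i(k)>V/\lambda_i$, and $r_i(k)=0$ otherwise.
\item It forms $a_k$ by \cite[Algorithm 1]{ET}. This dynamic program builds a priority list and gives $\SU{i}$ a power $P_i(k)\in[\Pmin,\Pmax]$ that minimizes
\end{enumerate}
\begin{align}
\psi_i(P)&=\lambda_iY_i(k)\tilde W_i(P)+Y_0(k)\rho_i(P)P\bar g_i,\nonumber\\
\tilde W_i(P)&=\frac{1}{1-\sigma_i}\Big[m_i(P)+\frac{T_i^{\rm R}}{1-\sigma_i-\rho_i(P)}\Big].
\label{Surrogate}
\end{align}
Here $\sigma_i$ is the total load of the SUs ahead of $\SU{i}$. The residual time $T_i^{\rm R}$ is the sum of $\lambda_l\E[s_l^2]/2$ over those SUs and $\SU{i}$ \cite{ETlong}. How the list is chosen will not matter.

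Step 2 is meant to minimize the true weighted cost
\[
\Psi_k(a)\triangleq\textstyle\sum_{i=0}^N\lambda_iY_i(k)\,w_i(a).
\]
The proof in \cite{ET} uses the \emph{light traffic regime} as an idealization. It identifies $\tilde W_i$ with the true mean delay and takes this minimization to be exact:
\begin{equation}
\Psi_k(a_k)\le\Psi_k(a)\quad\text{for all $a$ and $k$}.
\label{LT}
\end{equation}
We first prove the theorem in this sense. Section \ref{LightSec} dispenses with \eqref{LT}.

\subsection{Optimality of {\DOAC}}
Collect the thresholds of Step 1 in a vector, and center the Lyapunov function there:
\[
\mathbf v=\Big(0,\frac V{\lambda_1},\dots,\frac V{\lambda_N}\Big),\qquad
\Phi(k)=\frac12\sum_{i=0}^N\big(Y_i(k)-v_i\big)^2.
\]
The constant
\begin{equation}
C\triangleq\sup_a\frac1{2\tau(a)}\sum_{i=0}^N\E_a\big[D_i^2+d_i^2A_i^2\big]
\label{Const}
\end{equation}
is finite by Lemma \ref{Moments} and does not depend on $V$.

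\begin{thm}[{\cite[Theorem 1]{ET}}]
\label{Main}
Assume \eqref{Load} and let \eqref{Prob} be feasible. In the light traffic regime \eqref{LT}, for every $V>0$, the {\DOAC} policy achieves
\begin{equation}
\sum_{i=1}^N\bW_i\le\frac CV+\sum_{i=1}^N\bW_i^*,
\label{Bound}
\end{equation}
and $Y_0,\dots,Y_N$ are mean rate stable.
\end{thm}
\begin{proof}
By \eqref{Avg}, $\mathbf z\triangleq\bfW^*$ lies in the closed convex hull of the vectors $(w_0(a),\dots,w_N(a))$. Feasibility and \eqref{LT} therefore give, for all $i$ and $k$,
\begin{equation}
0\le z_i\le d_i,\qquad \Psi_k(a_k)\le\textstyle\sum_{l=0}^N\lambda_lY_l(k)z_l.
\label{Target}
\end{equation}
Condition on the past and on $a_k$, which fixes $Y_i=Y_i(k)$, $r_i=r_i(k)$ and $w_i=w_i(a_k)$. Let $\Delta(k)$ be the conditional mean of $\Phi(k+1)-\Phi(k)$. Then
\begin{align*}
\frac{\Delta(k)}{\tau(a_k)}
&\overset{(a)}{\le}C+\sum_{i=0}^N\lambda_i(Y_i-v_i)(w_i-r_i)\\
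&\overset{(b)}{\le}C+\sum_{i=0}^N\lambda_i(Y_i-v_i)(w_i-z_i)\\
&\overset{(c)}{\le}C-V\sum_{i=1}^N(w_i-z_i).
\end{align*}
For (a), apply $|x^+-v_i|\le|x-v_i|$ to \eqref{Queue}, expand the square, and use \eqref{Wald} and \eqref{Const}. For (b), note that $r_i=d_i\ge z_i$ when $Y_i>v_i$, while $r_i=0\le z_i$ when $Y_i<v_i$. Step (c) is the second part of \eqref{Target}.

Multiply by $\tau(a_k)$, take expectations, and sum over $k<K$. By \eqref{Avg},
\begin{equation}
\E[\Phi(K)]+Vt_K\sum_{i=1}^N\big(\bW_i(K)-z_i\big)\le\Phi(0)+Ct_K.
\label{Key}
\end{equation}
Dropping $\E[\Phi(K)]\ge0$ and dividing by $Vt_K\to\infty$ gives \eqref{Bound}. Dropping the terms $\bW_i(K)\ge0$ instead gives $\E[\Phi(K)]=O(K)$, so $\E[Y_i(K)]=O(\sqrt K)$.
\end{proof}

Strict feasibility, assumed in \cite{ET}, was not needed. The constraints of \eqref{Prob} hold because summing \eqref{Queue} gives $\bW_i(K)\le d_i+\E[Y_i(K)]/(\lambda_it_K)$. Note also that everything after \eqref{Target} is valid for \emph{any} fixed vector $\mathbf z$ satisfying \eqref{Target}, whether or not \eqref{LT} holds.

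\subsection{Justification of the Light Traffic Regime}
\label{LightSec}
We now analyze Step 2 as it stands. Let $\lambda_i=\alpha_i\Lambda$ for $i\ge1$, where the $\alpha_i>0$ sum to one, and let $\Lambda\to0$. The $\alpha_i$, the channel laws, $L$, the power range and $d_1,\dots,d_N$ are fixed. Implied constants depend only on these.

In light traffic a packet is nearly always alone, so priorities hardly matter and the cost separates across users.

\begin{lma}
\label{Approx}
There is $\epsilon=O(\sqrt\Lambda)$ such that Step 2 gives $(1-\epsilon)\Psi_k(a_k)\le\Psi_k(a)$ for all $a$ and $k$.
\end{lma}
\begin{proof}
Let $a$ have powers $P_1,\dots,P_N$. Wald's identity gives $w_0(a)=\sum_i\rho_i(P_i)P_i\bar g_i$.

Let $M$ be the event that the frame has two or more packets, and order simultaneous arrivals by user index. For $M$ to occur, another packet must arrive within the service time of the first. Hence $\Pr(M)\le\Lambda\max_im_i(\Pmin)$.

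For $i\ge1$, split $D_i$ into service and waiting. The service part has mean $\lambda_i\tau(a)m_i(P_i)$ by Wald's identity. The waiting part is at most $B^2\mathbf 1_M$, whose mean is at most $\sqrt{b\Pr(M)}$ by Lemma \ref{Moments} and Cauchy--Schwarz. Every frame has a packet, so $\Lambda\tau(a)\ge1$ and $\lambda_i\tau(a)\ge\alpha_i$. Thus
\begin{equation}
m_i(P_i)\le w_i(a)\le m_i(P_i)+O(\sqrt\Lambda).
\label{Alone}
\end{equation}
In \eqref{Surrogate}, the terms $\sigma_i$, $\rho_i(P)$ and $T_i^{\rm R}$ are nonnegative and uniformly $O(\Lambda)$. So $m_i(P)\le\tilde W_i(P)\le m_i(P)+O(\Lambda)$.

Put $\phi_i(P)=\rho_i(P)\big(Y_i(k)+Y_0(k)P\bar g_i\big)$. Since $m_i\ge1$, there is $\kappa=1+O(\sqrt\Lambda)$ such that $\phi_i\le\psi_i\le\kappa\phi_i$ and, for every action,
\[
\textstyle\sum_i\phi_i(P_i)\le\Psi_k(a)\le\kappa\sum_i\phi_i(P_i).
\]
Because $P_i(k)$ minimizes $\psi_i$,
\[
\textstyle\Psi_k(a_k)\le\kappa\sum_i\psi_i(P_i(k))\le\kappa\sum_i\psi_i(P_i)\le\kappa^2\Psi_k(a).
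\]
Take $\epsilon=1-\kappa^{-2}$.
\end{proof}

Strict feasibility absorbs this error.

\begin{thm}
\label{Light}
In the scaling above, fix $\delta\in(0,\frac12]$. There are $\Lambda_0\in(0,1)$ and $c<\infty$, independent of $V$ and $\Iavg$, with the following property. If $\Lambda\le\Lambda_0$ and \eqref{Prob} has margin $\delta$, then for every $V>0$ the {\DOAC} policy makes $Y_0,\dots,Y_N$ mean rate stable and achieves
\begin{equation}
\sum_{i=1}^N\bW_i\le c\Big(\frac\Lambda V+\sqrt\Lambda\Big)+\sum_{i=1}^N\bW_i^*.
\label{LightBound}
\end{equation}
In particular, \eqref{Bound} holds with the constant $2c$ if also $\Lambda\le V^{-2}$.
\end{thm}
\begin{proof}
Choose $\Lambda_0$ so small that \eqref{Load} holds and $\epsilon\le\delta$. Put $\eta=\epsilon/\delta$ and $z_i=(1-\eta)\bW_i^*+\eta d_i\in[0,d_i]$. By Lemma \ref{Approx} and \eqref{Avg}, $(1-\epsilon)\Psi_k(a_k)$ is at most $\sum_{i=0}^N\lambda_iY_i(k)\bW_i^*$, and also at most $(1-\delta)\sum_{i=0}^N\lambda_iY_i(k)d_i$. Hence
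\[
\sum_{i=0}^N\lambda_iY_i(k)z_i\ge(1-\epsilon)\Big(1+\frac{\epsilon}{1-\delta}\Big)\Psi_k(a_k)\ge\Psi_k(a_k).
\]
So \eqref{Target} holds, and with it \eqref{Key}. This gives stability and a gap of at most $C/V+\eta\sum_{i\ge1}d_i$.

It remains to bound $C$. Let $d_0'=2\rho\Pmax\gmax=O(\Lambda)$, and suppose first that $d_0\le d_0'$. Since $\E_a[T^2]=O(\Lambda^{-2})$, Lemma \ref{Moments} shows that the sum in \eqref{Const} is $O(1)$. As $\tau(a)\ge1/\Lambda$, we get $C=O(\Lambda)$.

If $d_0>d_0'$, keep the policy but run the analysis with $d_0'$ in place of $d_0$ and $r_0$. Every policy has $\bW_0\le d_0'/2$, so the optimum and the margin are unaffected. Step (a) survives because $v_0=0$ and $0\le Y_0(k+1)\le(Y_0(k)+D_0(k)-d_0'T_k)^+$.
\end{proof}

For fixed $\Iavg$, the margin hypothesis follows from strict feasibility at any one load. Indeed, strict feasibility forces $d_0>0$ and $d_i>m_i(\Pmax)$. By \eqref{Alone}, constant full power then has a fixed margin for all small $\Lambda$. Theorem \ref{Light} also allows $\Iavg$ to shrink with $\Lambda$, so that the interference constraint stays active. We do not claim that the term $c\sqrt\Lambda$ can be removed at a fixed positive load.

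Finally, \cite{ET} evaluates $m_i(P)$ as $L/\E[R_i(P)]$, neglecting the unused part of a packet's last slot because $L\gg\Rmax$. Wald's identity gives $L\le m_i(P)\E[R_i(P)]\le L+\Rmax$. Running Step 2 with that approximation thus adds at most $\Rmax/L$ to $\epsilon$. If $\Rmax/L<\delta$, Theorem \ref{Light} still holds, with $\Rmax\sum_{i\ge1}d_i/(\delta L)$ added to the right side of \eqref{LightBound}.

\section{Conclusion}
\label{Conclusion}
Under the light-traffic idealization of \cite{ET}, the delay bound and the stability of the {\DOAC} policy both follow from inequality \eqref{Key}. That inequality comes from measuring the distance between the virtual queues and the policy's thresholds. For arrival rates in fixed proportions and a fixed feasibility margin, it also applies without the idealization, with an additional gap that vanishes with the load.

\end{document}
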